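# Passive Bilateral Control of Teleoperators with Closed Architecture, Unknown PID Gains, and Bounded Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilateral control of two robots that have no force sensors and accept only joint velocity commands, through inner PID loops with unknown diagonal positive gains. The adaptive controller of Wang, Li, and Jiang for this problem needs a dynamic regressor and inequalities on the hidden gains, and its convergence is established only in free motion. For gravity-compensated robots, we give one regressor-free controller that works for all such gains and all bounded measurable delays. It makes the teleoperator passive up to a finite initial energy, synchronized in free motion, and infinitely manipulable with degree one. With any passive operator and environment, the velocities, position error, and controller states remain bounded. If the interaction torques are also bounded and uniformly continuous, the velocities and accelerations tend to zero and static torque quasi-reflection holds, with a positive diagonal ratio that may depend on the history of the motion. In contrast, we prove that a fixed linear static law with a nonscalar ratio admits no equilibrium against a certain pair of springs. A second, regressor-based controller achieves free-motion synchronization under unknown gravity, also for all such gains and delays.

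## I. Introduction

A bilateral teleoperator lets a human operator move a remote slave robot through a master robot and feel the torque that the slave exerts. Neither the operator nor the environment is known accurately, so the usual design goal is passivity. For constant delay, this is achieved by scattering and wave variables [1], [2] and by position coupling with damping [3]. For time-varying delay, one can select the damping from a bound on the delay [4], or limit the control action by an energy budget [5], [6]. Dynamic feedback gives delay-independent synchronization and infinite manipulability [7]. Later work addresses input-to-state stability [8], finite-time convergence [9], and sensorless transparency [10].

The analysis in these works takes the joint torque as the control input. Most industrial robots instead have closed architecture: the user sends a velocity command to an inner proportional-integral-derivative (PID) loop whose gains are not disclosed. The torque is then neither assignable nor known, and the energy delivered by the actuators cannot be computed. Admittance control is a common remedy (see, e.g., [11], [12]), but it uses force measurement.

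Wang, Ren, Cheah, Xie, and Lyu [13] showed that the outer loop of a single robot can adapt to the hidden gains. The closest work to ours is that of Wang, Li, and Jiang [14], who extended this idea to teleoperators. Their main result [14, Theorem 2] gives synchronization in free motion and, with gravity compensation, static torque quasi-reflection and infinite manipulability with degree one. It uses the dynamic regressor and design constants satisfying

$$
\gamma_i^\ast I\ge K_{D,i}^{-1}K_{I,i},\qquad \gamma_i I\ge \epsilon I+(\gamma_i^\ast I-K_{D,i}^{-1}K_{I,i})K_{D,i}K_{P,i}^{-1},\tag{1}
$$

where $K_{D,i},K_{P,i},K_{I,i}$ are the hidden gains. No fixed design satisfies (1) for all gains. Moreover, the torque reflection in [14] is derived by assuming that the velocities and accelerations converge to zero in contact. To our knowledge, stability in contact has not been established in this setting.

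This paper removes (1) and proves stability in contact. For gravity-compensated robots, Theorem 1 gives a controller that uses no regressor, no bound on the gains, and no value of the delay bound. The closed loop is passive up to a finite initial energy, synchronizes in free motion, and is infinitely manipulable with degree one. The convergence assumed in [14] is proved for passive terminations with bounded, uniformly continuous torques. The price is that the coupling stiffness, and hence the reflection ratio, can change with the energy that each joint has delivered. Theorem 2 shows that the fixed static law of [14] cannot be kept: unless its ratio is a multiple of the identity, two linear springs prevent the system from settling. Finally, Theorem 3 removes (1) from the remaining case treated in [14], namely free motion with unknown gravity.

## II. Teleoperator Dynamics with Inner PID Loops

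Let $i=1$ denote the master, $i=2$ the slave, and $j=3-i$. As in [14], the dynamics are

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+d_i,\tag{2}
$$

$$
\tau_i=K_{D,i}\dot e_i+K_{P,i}e_i+K_{I,i}\eta_i,\qquad e_i=q_{c,i}-q_i,\qquad \eta_i=\int_0^t e_i(\sigma)d\sigma.\tag{3}
$$

Here $q_i\in R^m$ is the joint position, $d_1=\tau_1^\ast$ is the operator's torque, and $d_2=-\tau_2^\ast$, where $\tau_2^\ast$ is the torque of the slave on the environment. The gains are unknown diagonal positive definite matrices. The control input is $\dot q_{c,i}$. As in [14, Theorem 2], the outer loop has access to $q_i$, $\dot q_i$, and $q_{c,i}$, and hence to $e_i$ and $\eta_i$.

The functions $M_i,C_i,g_i$ are smooth and have the following properties, which are standard for revolute joints [15].

*Property 1:* $M_i$ is symmetric, uniformly positive definite, and uniformly bounded.

*Property 2:* $\dot M_i=C_i+C_i^T$, and $\|C_i(q_i,\dot q_i)\|\le k_C|\dot q_i|$ for a constant $k_C$.

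*Property 3 (used only in Section VI):* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$ for a constant unknown vector $\vartheta_i$. The known smooth regressor $Y_i$ is bounded whenever its last three arguments are bounded.

The signal sent by robot $i$ is subject to a measurable delay $T_i(t)\in[0,\bar T]$, where $\bar T$ is unknown. Initial histories on $[-\bar T,0]$ are continuous, and solutions are understood in the sense of Carathéodory.

We write $\Delta q=q_1-q_2$ and let $\|\cdot\|_t$ be the norm of $\mathcal L_2[0,t]$. In scalar equations we omit the robot index: $e$, $\dot q$, $K_D$, and so on then denote the component or diagonal entry that belongs to one joint. An unindexed $\sum$ runs over all $2m$ joints.

## III. An Adaptive Torque Interface

In this section, we make each joint behave, in terms of energy, as if it applied the torque $K_Iw$ for a signal $w$ of our choice. Energy is counted against a second signal $s$. Both signals are specified later. For each joint, set $r=w-\eta$ and

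$$
\dot q_c=\dot q-\rho e+\mu r-\kappa(e^2+r^2)s,\tag{4}
$$

$$
\dot\rho=\gamma\rho\,es,\qquad \dot\mu=-\gamma\mu\,rs,\tag{5}
$$

where $\kappa,\gamma,\rho(0),\mu(0)$ are arbitrary positive numbers. By (5), $\rho$ and $\mu$ stay positive. Define $n=|s|\sqrt{e^2+r^2}$ and

$$
H=\frac1\gamma\Big[K_D\rho-K_P-K_P\ln\frac{K_D\rho}{K_P}+K_D\mu-K_I-K_I\ln\frac{K_D\mu}{K_I}\Big].
$$

The function $H(\rho,\mu)$ is nonnegative, and its sublevel sets are compact subsets of $(0,\infty)^2$.

*Lemma 1:* Along (3)–(5),

$$
s\tau=K_I\,sw-\dot H-\kappa K_Dn^2.\tag{6}
$$

*Proof:* Substituting $\dot e=\dot q_c-\dot q$ and $\eta=w-r$ into (3) gives

$$
\tau=K_Iw-(K_D\rho-K_P)e+(K_D\mu-K_I)r-\kappa K_D(e^2+r^2)s.
$$

By (5), $\dot H=(K_D\rho-K_P)es-(K_D\mu-K_I)rs$. Multiplying the expression for $\tau$ by $s$ gives (6). ∎

*Lemma 2:* Suppose that on $[0,t^\ast)$, with $t^\ast\le\infty$, the function $H$ is bounded and $n\in\mathcal L_2$. Suppose also that $w=w^\circ+\tilde w$, where $w^\circ$ is locally absolutely continuous, $\dot w^\circ\in\mathcal L_2$, and $\tilde w\in\mathcal L_\infty$. Then $X=[w^\circ-\eta,\ e]^T$ is bounded. If in addition $t^\ast=\infty$ and $\tilde w\in\mathcal L_2$, then $X\in\mathcal L_2$ and $X\to0$.

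*Proof:* Since $r=(w^\circ-\eta)+\tilde w$, equation (4) gives

$$
\dot X=FX+\omega,\qquad F=\begin{bmatrix}0&-1\\ \mu&-\rho\end{bmatrix},\qquad \omega=\begin{bmatrix}\dot w^\circ\\ \mu\tilde w-\kappa(e^2+r^2)s\end{bmatrix},
$$

and $(e^2+r^2)|s|\le n(|X|+|\tilde w|)$.

The matrix $F$ is Hurwitz for all $\rho,\mu>0$, so the solution $P(\rho,\mu)$ of $F^TP+PF=-I$ is smooth and positive definite. The pair $(\rho,\mu)$ stays in a compact subset of $(0,\infty)^2$, with $|\dot\rho|\le\gamma\rho n$ and $|\dot\mu|\le\gamma\mu n$. Hence $P$ and $P^{-1}$ are bounded, and $\|\dot P\|$ is at most a constant times $n$.

Let $Q=X^TPX$ and $b=|\dot w^\circ|+(1+n)|\tilde w|$. For some positive constants $c,c_1,c_2$,

$$
\begin{aligned}
\dot Q&\le-|X|^2+cn|X|^2+cb|X|\\
&\le-\tfrac12|X|^2+c^2n^2|X|^2+c^2b^2\le(-c_1+c_2n^2)Q+c_2b^2.
\end{aligned}
$$

Therefore

$$
Q(t)\le \exp(c_2\|n\|_t^2)\Big[\exp(-c_1t)Q(0)+c_2\int_0^t\exp(-c_1(t-\sigma))\,b^2(\sigma)d\sigma\Big].
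$$

The function $b^2$ is bounded by an integrable function plus a constant, so $Q$ is bounded. Under the additional hypotheses, $b^2\in\mathcal L_1$. The convolution is then integrable and tends to zero, and the same holds for $Q$. ∎

*Remark 1:* Adapting to the ratios $K_P/K_D$ and $K_I/K_D$ is the idea of [13], [14]. The last term of (4) is nonlinear damping in the sense of [16], $H$ is a Volterra-type function, and Lemma 2 uses the usual frozen-time argument [17]. The point of the particular form (4), (5) is that $\mu$ multiplies $w-\eta$ and cannot approach zero while $H$ is bounded. The steady torque is therefore $K_Iw$ even when the estimates are wrong.

## IV. Passive Bilateral Control

We now assume that gravity is compensated, so that $g_1=g_2=0$. Let $\phi:R\to(0,1]$ be Lipschitz and nondecreasing, with $\phi(x)=1$ for $x\ge0$ and $\phi(x)\to0$ as $x\to-\infty$. An example is $\phi(x)=1/(1+\max\{0,-x\})$. We apply (4), (5) with

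$$
s_i=\dot q_i,\qquad w_i=\Lambda_iA_i\xi_i-\beta_i\dot q_i,\qquad \xi_i=q_j(t-T_j)-q_i-\alpha\dot q_i.\tag{7}
$$

The matrix $A_i$ is diagonal, and its entry $a$ for each joint is generated by

$$
a=\phi(x),\qquad \dot x=-\xi\dot q.\tag{8}
$$

The constants $\alpha>0$, $\beta_1>0$, $\beta_2\ge0$, the diagonal positive definite matrices $\Lambda_i$, and the initial values $x(0)$ are arbitrary. Only positions are transmitted.

Set $S_i=K_{I,i}\Lambda_i$ and $N=(\|\dot q_1\|_t^2+\|\dot q_2\|_t^2)^{1/2}$. The energy supplied to the teleoperator is

$$
W(t)=\int_0^t(\dot q_1^T\tau_1^\ast-\dot q_2^T\tau_2^\ast)\,d\sigma.
$$

We call the interaction *admissible* if, for some constant $E\ge0$ and all $t$,

$$
W(t)\le E\,[\,1+|\Delta q(t)|+N(t)\,].\tag{9}
$$

A passive operator and environment, for which $W$ is bounded above [3], [4], are admissible. By the Cauchy–Schwarz inequality, they remain so if arbitrary $\mathcal L_2$ torques are added.

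*Theorem 1:* Consider (2), (3) with $g_1=g_2=0$ and Properties 1 and 2, under the controller (4), (5), (7), (8). For all diagonal positive definite inner gains, bounded measurable delays, initial conditions, and locally square-integrable $\tau_1^\ast,\tau_2^\ast$, the solution exists on $[0,\infty)$ and has the following properties.

1) *Passivity.* There are constants $c_0>0$ and $E_0\ge0$, determined by the plant, the design, the initial data, and $\bar T$, such that
$$
W(t)\ge c_0N^2(t)-E_0\quad\text{for all }t\ge0.\tag{10}
$$

2) *Stability in contact.* If the interaction is admissible, then $\dot q_i,\dot q_{c,i}\in\mathcal L_2\cap\mathcal L_\infty$, and $\Delta q$, $\tau_i$, $e_i$, $\eta_i$, and all $x$ are bounded. All $\rho$ and $\mu$ converge to positive limits, and $A_i(t)\ge\underline aI$ for some $\underline a>0$.

3) *Convergence and torque quasi-reflection.* If the interaction is admissible and $\tau_1^\ast,\tau_2^\ast$ are bounded and uniformly continuous, then $\dot q_i,\ddot q_i,\dot q_{c,i}\to0$ and
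$$
\tau_i^\ast-S_iA_i\Delta q\to0,\qquad \tau_1^\ast-\mathcal R(t)\tau_2^\ast\to0,\tag{11}
$$
where $\mathcal R=S_1A_1(S_2A_2)^{-1}$ is diagonal, bounded, and uniformly positive definite. If the torques have limits, these are related by a constant diagonal positive definite matrix.

4) *Synchronization.* If the interaction is admissible and $\tau_2^\ast\in\mathcal L_2$, then $\Delta q\in\mathcal L_2$, $\Delta q\to0$, and $A_1,A_2$ converge. This includes free motion.

5) *Infinite manipulability with degree one.* The gain from torque to velocity is finite:
$$
N(t)\le c_0^{-1}\|(\tau_1^\ast,\tau_2^\ast)\|_t+\sqrt{E_0/c_0}.
$$
The gain from torque to position increment is infinite: if $\tau_2^\ast=0$, then for every $q_h\in R^m$ and $\theta>0$, there is $\tau_1^\ast\in\mathcal L_2$ with components bounded by $\theta$ under which $q_1,q_2\to q_h$.

*Proof:* We first work on the maximal interval of existence $[0,t^\ast)$.

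*Step 1: the storage function.* Choose $\varepsilon>0$ smaller than every diagonal entry of $S_1$ and $S_2$ and such that

$$
2\varepsilon\bar T^2/\alpha\le\beta_1\lambda_{\min}\{K_{I,1}\}.\tag{12}
$$

This constant is used only in the analysis. For each joint, the function $\int_0^x[S\phi(\sigma)-\varepsilon]d\sigma$ has slope $S-\varepsilon>0$ for $x\ge0$, and its slope tends to $-\varepsilon$ as $x\to-\infty$. It thus tends to $+\infty$ as $|x|\to\infty$. Let $\Psi(x)\ge0$ be this function minus its minimum.

By (8), $\dot\Psi=-(Sa-\varepsilon)\xi\dot q$. Hence (7) gives

$$
K_I\dot qw=-\dot\Psi+\varepsilon\xi\dot q-\beta K_I\dot q^2.\tag{13}
$$

Let $y_i=q_j-q_i$ and $\delta_j=q_j(t-T_j)-q_j$, so that $\xi_i=y_i+\delta_j-\alpha\dot q_i$. Note that $\dot q_1^Ty_1+\dot q_2^Ty_2=-\frac{d}{dt}\frac12|\Delta q|^2$. Define

$$
V=\sum_{i=1}^2\frac12\dot q_i^TM_i\dot q_i+\sum(H+\Psi)+\frac\varepsilon2|\Delta q|^2.
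$$

Property 2, (6), and (13) give

$$
\dot V=\dot W-\sum_{i=1}^2\big(\beta_i\dot q_i^TK_{I,i}\dot q_i+\varepsilon\alpha|\dot q_i|^2\big)-\kappa\sum K_Dn^2+\varepsilon(\dot q_1^T\delta_2+\dot q_2^T\delta_1).\tag{14}
$$

*Step 2: the delay terms.* Let $h_0$ bound $|q_j(\sigma)-q_j(0)|$ on $[-\bar T,0]$ for $j=1,2$, and put $h=h_0\sqrt{\bar T}$. Then

$$
|\delta_j(t)|\le\int_{\max\{0,t-\bar T\}}^t|\dot q_j|\,d\sigma+h_0\mathbf 1_{[0,\bar T]}(t).\tag{15}
$$

With $N_i=\|\dot q_i\|_t$, Young's convolution inequality gives $\|\delta_j\|_t\le\bar TN_j+h$. Consequently,

$$
\begin{aligned}
\int_0^t(\dot q_1^T\delta_2+\dot q_2^T\delta_1)d\sigma&\le2\bar TN_1N_2+h(N_1+N_2)\\
&\le\frac{2\bar T^2}{\alpha}N_1^2+\frac\alpha2N_2^2+\frac\alpha4N^2+\frac{2h^2}\alpha.
\end{aligned}
$$

Integrating (14) and using (12), we obtain

$$
V(t)+c_0N^2(t)+\kappa\sum K_D\|n\|_t^2\le E_0+W(t),\tag{16}
$$

where $c_0=\varepsilon\alpha/4$ and $E_0=V(0)+2\varepsilon h^2/\alpha$. This proves (10) on $[0,t^\ast)$.

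*Step 3: boundedness and global existence.* Suppose that (9) holds on $[0,t^\ast)$. We have

$$
E|\Delta q|\le\frac V2+\frac{E^2}{\varepsilon},\qquad EN\le\frac{c_0N^2}2+\frac{E^2}{2c_0}.
$$

Thus (16) bounds $V$, $N$, and every $\|n\|_t$ uniformly in $t$. It follows that $\dot q_i\in\mathcal L_2\cap\mathcal L_\infty$, $n\in\mathcal L_2$, and $\Delta q$, $H$, and $x$ are bounded. Since $\phi$ is positive and continuous, $a\ge\underline a>0$.

By (15), $\delta_j\in\mathcal L_2\cap\mathcal L_\infty$. Hence $\xi_i$ is bounded, and (8) gives $\dot x,\dot a\in\mathcal L_2\cap\mathcal L_\infty$. Decompose $w_i$ as the sum of

$$
w_i^\circ=\Lambda_iA_iy_i\qquad\text{and}\qquad\tilde w_i=\Lambda_iA_i(\delta_j-\alpha\dot q_i)-\beta_i\dot q_i.
$$

Then $w_i^\circ\in\mathcal L_\infty$, $\dot w_i^\circ\in\mathcal L_2$, and $\tilde w_i\in\mathcal L_2\cap\mathcal L_\infty$. By Lemma 2, $e$, $\eta$, and $r$ are bounded. The positions grow at most linearly, so no state escapes in finite time and $t^\ast=\infty$.

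For arbitrary locally square-integrable torques, a finite $t^\ast$ would imply (9) on $[0,t^\ast)$ with $E=\|(\tau_1^\ast,\tau_2^\ast)\|_{t^\ast}$, which contradicts what was just shown. This proves global existence and part 1.

For an admissible interaction, the second assertion of Lemma 2 shows that $e$ and $w^\circ-\eta$ belong to $\mathcal L_2$ and tend to zero. Thus $r\in\mathcal L_2\cap\mathcal L_\infty$. By (4), $\dot e,\dot q_c\in\mathcal L_2\cap\mathcal L_\infty$, and by (3), $\tau$ is bounded. By (5), the derivatives of $\ln\rho$ and $\ln\mu$ are products of $\mathcal L_2$ functions, so $\rho$ and $\mu$ have positive limits. This proves part 2. We can now write (2) as

$$
M_i\ddot q_i+C_i\dot q_i=S_iA_iy_i+d_i+\nu_i,\tag{17}
$$

where $\nu_i=K_{D,i}\dot e_i+K_{P,i}e_i-K_{I,i}(w_i^\circ-\eta_i)\in\mathcal L_2\cap\mathcal L_\infty$.

*Step 4: convergence in contact.* Under the hypotheses of part 3, (17) shows that $\ddot q_i$ is bounded. Since $\dot q_i\in\mathcal L_2$, Barbalat's lemma gives $\dot q_i\to0$. Then $\delta_j$, $\tilde w$, $r$, $\dot e$, $\dot q_c$, and $\nu_i$ all tend to zero. Hence

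$$
\ddot q_i-G_i\to0,\qquad\text{where } G_i=M_i^{-1}(S_iA_iy_i+d_i).
$$

The functions $M_i^{-1}(q_i(t))$, $A_i$, and $y_i$ are bounded and have bounded derivatives, so $G_i$ is uniformly continuous. For each $\ell>0$,

$$
\int_t^{t+\ell}G_i\,d\sigma=\dot q_i(t+\ell)-\dot q_i(t)+o(1)\to0.
$$

Thus $\limsup_{t\to\infty}|G_i(t)|$ is at most the modulus of continuity of $G_i$ at $\ell$. Letting $\ell\to0$ gives $G_i\to0$. Therefore $\ddot q_i\to0$ and $S_iA_iy_i+d_i\to0$, which is the first limit in (11) because $y_1=-\Delta q$ and $y_2=\Delta q$.

The second limit and the bounds on $\mathcal R$ follow from $\underline aI\le A_i\le I$. If the torques converge, any accumulation point of $\mathcal R(t)$ relates their limits. This proves part 3.

*Step 5: synchronization.* We use the following observation. Suppose that

$$
\dot p=B(t)f+\chi,\qquad p,f\in\mathcal L_\infty,\qquad p,\dot f,\chi\in\mathcal L_2,\qquad B(t)\ge b_0I>0.\tag{18}
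$$

Multiplying by $f^T$ and integrating by parts gives

$$
b_0\|f\|_t^2\le\big[f^Tp\big]_0^t+\|\dot f\|_t\|p\|_t+\|\chi\|_t\|f\|_t,
$$

so $f\in\mathcal L_2$.

If $\tau_2^\ast\in\mathcal L_2$, then by Property 2, equation (17) for $i=2$ has the form (18) with

$$
p=M_2\dot q_2,\qquad f=\Delta q,\qquad B=S_2A_2,\qquad \chi=\nu_2-\tau_2^\ast+C_2^T\dot q_2.
$$

Thus $\Delta q\in\mathcal L_2$. Its derivative is bounded, so $\Delta q\to0$. Moreover $\xi_i\in\mathcal L_2$, so $\dot x\in\mathcal L_1$ and $A_i$ converges. This proves part 4.

*Step 6: manipulability.* By (10), $c_0N^2\le E_0+\|(\tau_1^\ast,\tau_2^\ast)\|_tN$, which gives the bound on $N$.

Next let $\tau_2^\ast=0$ and generate the operator's torque by $\tau_1^\ast=-\theta\tanh(q_1-q_h)$, componentwise. This is the negative gradient of a nonnegative potential, so $W$ is bounded above and Step 3 applies. The torque is bounded, and its derivative belongs to $\mathcal L_2\cap\mathcal L_\infty$. Parts 3 and 4 give $\Delta q\to0$ and $\tau_1^\ast\to0$. Hence $q_1,q_2\to q_h$.

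Finally, equation (17) for $i=1$ has the form (18) with

$$
p=M_1\dot q_1,\qquad f=\tau_1^\ast,\qquad B=I,\qquad \chi=\nu_1-S_1A_1\Delta q+C_1^T\dot q_1.
$$

Thus $\tau_1^\ast\in\mathcal L_2$, whereas $q_i-q_i(0)\notin\mathcal L_2$ if $q_h\ne q_i(0)$. ∎

The next result verifies the hypotheses of part 3 for common contact models. These include an operator modeled as a spring and damper who presses the slave against a unilateral elastic wall of any finite stiffness.

*Corollary 1:* In the setting of Theorem 1, let

$$
\tau_1^\ast=f_h-\nabla U_1(q_1)-B_1(q_1)\dot q_1,\qquad \tau_2^\ast=\nabla U_2(q_2)+B_2(q_2)\dot q_2,
$$

where $f_h$ is constant, $U_i\ge0$, $B_i$ is positive semidefinite, and $\nabla U_i$ and $B_i$ are locally Lipschitz. Suppose either that $f_h=0$ and $U_1$ is radially unbounded, or that $U_2(q_2)-f_h^Tq_2$ is radially unbounded. Then every solution is global and satisfies the conclusions of parts 2 and 3.

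*Proof:* For a constant $c$ determined by the initial state,

$$
W\le c+f_h^T\Delta q-U_1(q_1)-[U_2(q_2)-f_h^Tq_2].
$$

In either case, $U_1$ and the bracket are bounded below. Hence (9) holds and Step 3 applies. Since $W\ge-E_0$ and $\Delta q$ is bounded, $U_1$ and the bracket are also bounded above along the solution. One position is therefore bounded, and so both are. The torques are then bounded, and so is $\ddot q_i$ by (17). Thus $(q_i,\dot q_i)$ is bounded and Lipschitz in time, which makes the torques uniformly continuous. ∎

*Remark 2:* The state $x$ is a variant of the energy reservoirs and tanks of [5], [6]. Those designs count physical energy, and the desired action cannot be applied once the tank is empty (see also [18]). Here physical energy is unknown, no energy is sent through the channel, and $x$ may become negative. The term $-\varepsilon x$ in $\Psi$ proves that the stiffness nevertheless stays away from zero under admissible interaction. The freedom to decrease $\varepsilon$ absorbs both the unknown gains and the unknown delay bound.

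A joint has its nominal stiffness whenever $\int_0^t\xi\dot q\,d\sigma\le x(0)$. When this holds for all joints, $\mathcal R$ equals the constant $S_1S_2^{-1}$, a ratio of the same form as in [14].

*Remark 3:* Two limitations are inherent when the scale of the robots is unknown. Multiplying $M_2$, $C_2$, the slave's gains, and $\tau_2^\ast$ by $k>0$ changes no signal available to the outer loop. First, exact reflection $\tau_1^\ast=\tau_2^\ast\ne0$ therefore cannot hold for all $k$.

Second, let $W_1$ be the work done by the operator and $W_2$ the work done on the environment. Any controller that is passive for every $k$ satisfies $kW_2\le W_1+E_0(k)$ for every $k$. Hence $\limsup W_2/W_1\le0$ whenever $W_1\to\infty$, so some loss of performance under an unlimited supply of energy is unavoidable. In Theorem 1, $\underline a$ depends on $E$, the gains, the initial data, and $\bar T$. For inadmissible interaction, we claim only global existence, (10), and the bound on $N$.

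*Remark 4:* For an inner PD loop ($K_I=0$), use $r=w-e$, $\dot q_c=\dot q+\mu r-\kappa r^2s$, and $\dot\mu=-\gamma\mu rs$. Then

$$
\tau=K_Pw+(K_D\mu-K_P)r-\kappa K_Dr^2s.
$$

Lemmas 1 and 2 hold with $K_P$ in place of $K_I$, the $\rho$ terms deleted, $n=|rs|$, $X=w^\circ-e$, and $F=-\mu$. Theorem 1, without the states $\eta$ and $\rho$, follows in the same way with $S_i=K_{P,i}\Lambda_i$.

## V. An Obstruction to Fixed Torque Quasi-Reflection

The static laws derived in [14] have the form

$$
\dot q_1,\dot q_2,\ddot q_1,\ddot q_2\to0\quad\Longrightarrow\quad\tau_i^\ast-S_i\Delta q\to0,\quad i=1,2,\tag{19}
$$

where $S_i$ is $K_{I,i}$ times a constant diagonal design matrix. If $m\ge2$, the ratio $S_1S_2^{-1}$ is a multiple of the identity only for a set of inner gains of measure zero. We show that in all other cases the premise of (19) can fail for passive terminations. The result is in the spirit of the necessity of passivity for coupled stability [19], but it uses only the static law and so applies to nonlinear and adaptive controllers.

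*Theorem 2:* Let $S_1,S_2$ be diagonal positive definite, with $S_1S_2^{-1}$ not a multiple of the identity. There are symmetric positive definite $K_h,K_e$, a vector $q_h$, and $c>0$ such that the springs $\tau_1^\ast=-K_h(q_1-q_h)$ and $\tau_2^\ast=K_eq_2$ satisfy

$$
|\tau_1^\ast-S_1\Delta q|+|\tau_2^\ast-S_2\Delta q|\ge c\qquad\text{for all }q_1,q_2.\tag{20}
$$

With these springs, a closed loop that obeys (19) has no solution whose velocities and accelerations all tend to zero.

*Proof:* Take two joints at which the entries of $S_1S_2^{-1}$ differ, and let $v$ be the sum of the corresponding unit vectors. Then $p_1=S_1v$ and $p_2=S_2v$ are linearly independent. Choose $u_1$ with $p_1^Tu_1=1$ and $p_2^Tu_1=-1-p_2^Tv$. Put $u_2=-v-u_1$, so that $p_2^Tu_2=1$. Define

$$
L_i=u_iu_i^T+I-\frac{p_ip_i^T}{|p_i|^2}.
$$

The quadratic form of $L_i$ is nonnegative and vanishes only on multiples of $p_i$ that are orthogonal to $u_i$. Hence $L_i$ is positive definite. Also $L_ip_i=u_i$, so the matrix $J=I+L_1S_1+L_2S_2$ satisfies $Jv=v+u_1+u_2=0$.

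Choose a unit vector $q_h$ with $q_h^TJ=0$, and set $K_h=L_1^{-1}$ and $K_e=L_2^{-1}$. The spring laws give $\Delta q=q_h-L_1\tau_1^\ast-L_2\tau_2^\ast$, or equivalently

$$
L_1(\tau_1^\ast-S_1\Delta q)+L_2(\tau_2^\ast-S_2\Delta q)=q_h-J\Delta q.
$$

The inner product of the right side with $q_h$ equals one. This gives (20) with $c=1/\max\{\|L_1\|,\|L_2\|\}$. The last assertion follows by comparing (19) with (20). ∎

*Remark 5:* These springs satisfy the hypotheses of Corollary 1. Under the controller of Section IV, the velocities and accelerations therefore do tend to zero against them. By (11) and (20), this happens because $A_1$ and $A_2$ do not both tend to $I$.

## VI. Adaptive Dynamic Control with Unknown Gravity

The free-motion statement of [14, Theorem 2] also permits uncompensated gravity. We now remove (1) in that case by combining the interface of Section III with the Slotine–Li structure [20] and a dynamic reference of the type introduced in [7]. For positive constants $\alpha,\beta,\lambda,\lambda_{\mathcal M}$, let

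$$
\dot z_i=-\lambda[z_i-z_j(t-T_j)]+\lambda_{\mathcal M}s_i,\qquad \zeta_i=z_i-\alpha q_i,\qquad s_i=\dot q_i-\zeta_i.\tag{21}
$$

For each joint, let $Y$ be the corresponding row of $Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)$. Each joint keeps its own parameter vector $\hat\vartheta$ and uses

$$
w=-\beta s+Y\hat\vartheta,\qquad\dot{\hat\vartheta}=-\gamma Y^Ts.\tag{22}
$$

We need a known robustness property of delayed consensus (see [7], [21]). We include a proof that covers measurable delays.

*Lemma 3:* Let $\dot z_i=-\lambda[z_i-z_j(t-T_j)]+u_i$, $i=1,2$, with bounded $u=(u_1,u_2)$. Then $\dot z_i$ is bounded. If also $u\to0$, then $\dot z_i\to0$ and $z_1-z_2\to0$.

*Proof:* It suffices to treat scalar $z_i$. Let $D(t)$ be the length of the smallest interval containing the values of $z_1$ and $z_2$ on $[t-\bar T,t]$. Fix $t_0$, denote this interval at $t_0$ by $[\underline z,\underline z+D_0]$, and set $L=2\bar T+1$.

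By variation of constants, solutions depend monotonically on the history and the input. Thus the solution with $u=0$ stays in this interval. Comparison with $(t-t_0)\sup|u|$ shows that the input changes it by at most $L\sup|u|$ on $[t_0,t_0+L]$.

Consider the solution with $u=0$. By symmetry, we may assume $z_1(t_0)\ge\underline z+D_0/2$. Then $z_1-\underline z\ge\exp(-\lambda L)D_0/2$ on $[t_0,t_0+L]$. The second equation then gives $z_2-\underline z\ge cD_0$ on $[t_0+\bar T+1,t_0+L]$, where $c=[1-\exp(-\lambda)]\exp(-\lambda L)/2$. Restoring the input, we get

$$
D(t_0+L)\le(1-c)D(t_0)+2L\sup_{[t_0,t_0+L]}|u|.
$$

At intermediate times, the same estimate holds with $1$ in place of $1-c$. Hence $D$ is bounded, and $D\to0$ if $u\to0$. The claims follow from $|\dot z_i|\le\lambda D+|u_i|$ and $|z_1-z_2|\le D$. ∎

*Theorem 3:* Consider (2), (3) with Properties 1–3, under the controller (4), (5), (21), (22). For all diagonal positive definite inner gains, bounded measurable delays, and initial conditions, the solution in free motion is global, $\dot q_{c,i}$ is bounded, $\dot q_i\to0$, and $\Delta q\to0$.

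If $g_i=0$ and the regressor has no gravity terms, so that $Y_i(q_i,0,\zeta_i,0)=0$, then every closed-loop equilibrium under constant torques satisfies $\tau_1^\ast=K_{I,1}K_{I,2}^{-1}\tau_2^\ast$.

*Proof:* In free motion, $M_i\dot s_i+C_is_i=\tau_i-Y_i\vartheta_i$. Let

$$
V_i=\frac12s_i^TM_is_i+\sum_{\text{joints of robot }i}\Big[H+\frac{K_I}{2\gamma}\Big|\hat\vartheta-\frac{\vartheta_i}{K_I}\Big|^2\Big].
$$

Property 2, (6), and (22) give

$$
\dot V_i=-\beta s_i^TK_{I,i}s_i-\kappa\sum_{\text{joints of robot }i}K_Dn^2.
$$

On the interval of existence, therefore, $s_i\in\mathcal L_2\cap\mathcal L_\infty$, $n\in\mathcal L_2$, and $H$ and $\hat\vartheta$ are bounded. By Lemma 3, $\dot z_i$ is bounded. From

$$
\dot\zeta_i=-\alpha\zeta_i+\dot z_i-\alpha s_i,\tag{23}
$$

we see that $\zeta_i$, $\dot\zeta_i$, and $\dot q_i$ are bounded, and hence so are $Y_i$ and $w_i$. Lemma 2 with $w^\circ=0$ bounds $e$ and $\eta$. Thus $\dot q_{c,i}$, $\tau_i$, and $\dot s_i$ are bounded, and the solution is global.

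Barbalat's lemma gives $s_i\to0$. By Lemma 3, $\dot z_i\to0$ and $z_1-z_2\to0$, and by (23), $\zeta_i\to0$. Therefore $\dot q_i\to0$ and $\alpha\Delta q=z_1-z_2-\zeta_1+\zeta_2\to0$.

At an equilibrium, $\dot\eta=0$ gives $e=0$, and $\dot\mu=0$ gives $rs=0$. Equation (4) then gives $\mu r=0$, so $\eta=w=-\beta s$. By (2) and (3), $\tau_1^\ast=\beta K_{I,1}s_1$ and $\tau_2^\ast=-\beta K_{I,2}s_2$. Since (21) gives $s_1=-s_2$, the stated relation follows. ∎

*Remark 6:* We do not claim contact stability or manipulability for this second controller. It covers free motion with unknown gravity, which Theorem 1 does not.

## VII. Conclusion

For gravity-compensated teleoperators with closed architecture, a single regressor-free outer loop achieves passivity up to a finite initial energy, free-motion synchronization, and infinite manipulability with degree one, for all diagonal positive PID gains and all bounded measurable delays. It is stable in contact with passive terminations. When their torques are bounded and uniformly continuous, the velocities and accelerations tend to zero and torque quasi-reflection holds. The coupling stiffness is allowed to vary, since a fixed linear static law with a nonscalar ratio cannot give this guarantee.

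The results are for continuous time with unsaturated commands, and we report no experiments. Sampling, command limits, and convergence rates remain to be studied.
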